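\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Centering the Margins: A Short Proof of Neural Collapse\\
under Cross-Entropy Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garrod, Keating and Thrampoulidis studied cross-entropy gradient flow in the
unconstrained features model under Hadamard initialization. Their main theorem
says that a Kullback--Leibler divergence decreases along the flow and that the
flow converges to neural collapse. We give a half-page proof of the full
theorem. Measuring each margin from its value at neural collapse writes the
rate of decrease as a single sum of non-negative terms. This gives
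monotonicity, and one term of the sum gives convergence, a step that the
original proof asserts without an argument. The same identity holds for the
entries of the logit matrix. Neural collapse therefore follows without
diagonalizing the softmax, for any number of classes, from a larger family of
symmetric initializations.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Late in training, the class means and last-layer weights of a deep classifier
tend to form a regular simplex. This is neural collapse (NC)~\cite{papyan}.
The unconstrained features model (UFM)~\cite{mixon,fang} is the standard
setting in which to ask why. With unregularized cross-entropy (CE) loss,
general results on implicit bias lead to a KKT point of a non-convex margin
problem~\cite{lyu,ji}, which need not be the simplex.

Garrod, Keating and Thrampoulidis~\cite{gkt} found an initialization under
which the singular vectors stay fixed. Their main theorem states that the
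Kullback--Leibler (KL) divergence between the uniform distribution and the
normalized singular values is a Lyapunov function, and that the flow converges
to NC. Their proof passes to a replicator equation, evaluates its mean payoff
and its total payoff separately, and combines the two into a sum over pairs of
margins. This determines the sign of the derivative. Convergence needs more,
because the flow slows down exponentially as the norm grows. The usual way to
handle such limits is to prove that the norm diverges, change time, extract
limit points and solve their optimality conditions; see, for
example,~\cite{pesme}. We ask: \emph{can one elementary calculation give both
the monotonicity and the limit?}

\subsection{Contributions}

We derive the whole theorem from the identity
\[
  -\dot V=\sum_j p_j\,z_j\,\bigl(1-e^{-rz_j}\bigr).
\]
Here $V$ is the KL divergence, $r$ is the norm of the logits, $p_j$ is the
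probability of the $j$th wrong class, and $z_j$ is the amount by which the
$j$th normalized margin falls short of its value at NC.

\textbf{Monotonicity by inspection.} The identity takes one differentiation
and the subtraction of a constant, and every term is non-negative. The
replicator equation, the payoff computations and the sum over pairs are not
needed.

\textbf{Convergence from one term.} Away from NC, the worst margin alone gives
$-\dot V\ge\kappa\max_jp_j$ for a constant $\kappa>0$, and $\max_jp_j$ cannot
be integrable. There is no time change, limit point or optimality condition in
the argument.

\textbf{No need to diagonalize.} The same calculation can be made with matrix
entries in place of singular values. This removes the diagonalization of the
softmax from the proof of NC, along with the requirement that the number of
classes be a power of two.

Section~\ref{sec:main-proof} contains the entire proof of the main theorem. To
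make its link with the network self-contained, we also give a short derivation
of the reduced dynamics. No result of~\cite{gkt} is assumed.

\section{Background}

There are $K\ge2$ classes with $n$ samples each, and we put $N=K-1$. The label
matrix is $Y=I_K\otimes1_n^T$, so $YY^T=nI_K$. The Gram matrix of the simplex
is $S=I_K-\frac1K1_K1_K^T$.

\paragraph{Unconstrained Features Models.} The variables are a classifier
$W\in\R^{K\times d}$ and features $H\in\R^{d\times Kn}$. If $P$ denotes the
softmax of each column, gradient flow on the CE loss of the logits $WH$ is
\begin{equation}\label{eq:flow}
  \dot W=(Y-P(WH))H^T,\qquad \dot H=W^T(Y-P(WH)).
\end{equation}
The vector field is smooth, so solutions are unique. Right multiplication by
$Y$ repeats columns, so $P(AY)=P(A)Y$ for every $K\times K$ matrix $A$.

\begin{definition}[\textbf{Neural Collapse}]
The pair $(W,H)$ exhibits NC if $H=\bar HY$ for some
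$\bar H\in\R^{d\times K}$, and both $\bar H^T\bar H$ and $WW^T$ are positive
multiples of $S$.
\end{definition}

Our convergence results concern trajectories with $H=n^{-1/2}W^TY$. For these,
convergence to NC means that $WW^T/\tr(WW^T)\to S/N$.

\paragraph{Distance to Neural Collapse.} For a positive vector $a\in\R^N$,
write $r=\|a\|_1$, $\hat a=a/r$ and $u=1_N/N$, and set
\begin{equation}\label{eq:V}
  V=D_{\mathrm{KL}}(u\,\|\,\hat a)=\log\frac rN-\frac1N\sum_{i=1}^N\log a_i .
\end{equation}
This is a continuous function of $\hat a$ that vanishes at $u$. Pinsker's
inequality states that $\|\hat a-u\|_1^2\le2V$.

\section{Hadamard Initialization}

This section recalls the construction of~\cite{gkt}. Let $K=2^m$ with $m\ge1$.
Identify the indices $0,\dots,N$ with their binary expansions, and write
$i\oplus j$ for bitwise addition modulo $2$.

\begin{definition}[\textbf{Hadamard Initialization}]
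The Sylvester Hadamard matrix $\Phi$ has entries $\Phi_{ij}=(-1)^{i\cdot j}$,
where $i\cdot j$ is the dot product of the binary expansions. Put
$U=\Phi/\sqrt K$. A Hadamard initialization is a pair
\begin{equation}\label{eq:init}
  W=U\diag(\alpha)R^T,\qquad H=n^{-1/2}R\diag(\beta)\,UY,
\end{equation}
where $\alpha,\beta\in\R^K$ and $R\in\R^{d\times K}$ has orthonormal columns.
\end{definition}

The matrix $\Phi$ is symmetric, its row $0$ is $1_K^T$, and its other rows sum
to zero. Also $\Phi_{ik}\Phi_{jk}=\Phi_{i\oplus j,k}$, and hence
$\Phi^2=KI_K$. For $1\le i,j\le N$ and $a\in\R^N$, define
\[
  \Psi_{ij}=1-\Phi_{ij},\qquad
  p_j=\frac{e^{-(\Psi a)_j}}{D},\qquad
  D=1+\sum_{k=1}^Ne^{-(\Psi a)_k}.
\]
The numbers $(\Psi a)_j$ are the margins.

\begin{theorem}[{\cite[Theorems 1 and 2]{gkt}}]\label{thm:reduction}
For every $v\in\R^K$,
\[
  P(\Phi\diag(v)\Phi)=U\diag\bigl(\Phi P(\Phi v)\bigr)U .
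\]
The flow~\eqref{eq:flow} preserves the form~\eqref{eq:init}, with $R$,
$\alpha_0$ and $\beta_0$ constant. For $1\le i\le N$,
\[
  \dot\alpha_i=\sqrt n\,(\Psi p)_i\,\beta_i,\qquad
  \dot\beta_i=\sqrt n\,(\Psi p)_i\,\alpha_i,\qquad
  \text{where } a_i=\frac{\alpha_i\beta_i}{K\sqrt n}.
\]
\end{theorem}

We prove this in Section~\ref{sec:reduction-proof}. As in~\cite{gkt}, take
$\alpha=\beta$ and $\alpha_0=0$; the flow preserves both conditions. With
$2\sqrt n\,t$ as the new time variable, the equations become
\begin{equation}\label{eq:ode}
  \dot a_i=a_i\,(\Psi p)_i,\qquad i=1,\dots,N.
\end{equation}
This is the reduced equation of~\cite{gkt}, where $\Psi p$ is written $b/D$.
Along it, $H=n^{-1/2}W^TY$ and $WW^T/\tr(WW^T)=U\diag(0,\hat a)U$. Since
$U\diag(0,u)U=S/N$, convergence to NC is the statement $\hat a\to u$.

\section{CE Dynamics and Implicit Bias}

\subsection{Convergence to Neural Collapse}

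Here is the main theorem, with its original hypotheses.

\begin{theorem}[{\cite[Theorem 3]{gkt}}]\label{thm:main}
Let $K=2^m$ with $m\ge1$, and let $a(t)$ solve~\eqref{eq:ode} from any
initial vector with positive entries. Then $V=D_{\mathrm{KL}}(u\,\|\,\hat a)$
satisfies $\dot V\le0$ for all $t\ge0$, with equality only when $\hat a=u$.
Moreover, $V\to0$ and $\hat a\to u$ as $t\to\infty$.
\end{theorem}

The proof, in Section~\ref{sec:main-proof}, works directly
from~\eqref{eq:ode}.

\paragraph{Why the limit needs an argument.} In \cite[Section 7.2]{gkt}, the
limit is inferred from the fact that $\dot V<0$ whenever $\hat a\ne u$. To see
that this is not enough, add uniform growth to the flow:
\[
  \dot a_i=a_i\bigl(1+(\Psi p)_i\bigr).
\]
The formulas for $d\hat a/dt$ and $\dot V$ do not change, so $V$ still
decreases strictly away from $u$. Now take $K=4$ and $a(0)=(2,1,1)$. Then
$a_i(t)\ge e^t\ge1+t$. The rows of $\Psi$ are non-negative and sum to $4$, so
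$0\le(\Psi p)_i\le4e^{-4-4t}$. Integrating gives
$\log(a_1/a_2)\ge\log2-e^{-4}>0$ for all time, and $\hat a\not\to u$. A proof
must therefore use something about the growth of the norm. Ours uses the
bounds~\eqref{eq:bounds} below.

\subsection{Neural Collapse without Diagonalization}

Margins can be read from the entries of the logit matrix, and $V$ depends only
on a trace and a determinant. The proof can thus be run without knowing any
singular vectors.

\begin{theorem}\label{thm:general}
Let $K\ge2$ be arbitrary, and let $\Gamma$ be a group of $K\times K$
permutation matrices that acts transitively on the classes. Suppose that at
time $0$
\[
  H=n^{-1/2}W^TY,\qquad \ker(WW^T)=\R1_K,\qquad
  WW^T\text{ commutes with }\Gamma .
\]
Then the flow~\eqref{eq:flow} preserves these conditions. If $a(t)$ lists the
non-zero eigenvalues of $n^{-1/2}WW^T$, all conclusions of
Theorem~\ref{thm:main} hold. In particular, $WW^T/\tr(WW^T)\to S/N$.
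\end{theorem}

The initializations behind Theorem~\ref{thm:main} are the case in which
$\Gamma$ consists of the maps $i\mapsto i\oplus k$. Cyclic shifts give
circulant initializations for every $K$. Appendix~\ref{app:general} gives the
proof, which is not needed for Theorem~\ref{thm:main}.

\section{Proofs}

The two proofs in this section are independent of each other.

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:reduction-proof}

The rule $\Phi_{ik}\Phi_{jk}=\Phi_{i\oplus j,k}$ gives
\begin{equation}\label{eq:dyadic}
  (\Phi\diag(v)\Phi)_{ij}=(\Phi v)_{i\oplus j}.
\end{equation}
Each column of this matrix is a rearrangement of $\Phi v$, so its softmax has
entries $\pi_{i\oplus j}$, where $\pi=P(\Phi v)$. By~\eqref{eq:dyadic} with
$\Phi\pi/K$ in place of $v$, these are the entries of $U\diag(\Phi\pi)U$.

For a pair of the form~\eqref{eq:init}, put $v_i=\alpha_i\beta_i/(K\sqrt n)$.
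Then $WH=\Phi\diag(v)\Phi Y$, and so
\[
  Y-P(WH)=U\diag(g)\,UY,\qquad g_i=1-(\Phi\pi)_i=\sum_j(1-\Phi_{ij})\pi_j .
\]
Since $YY^T=nI_K$, the pair solves~\eqref{eq:flow} whenever
$\dot\alpha_i=\sqrt n\,g_i\beta_i$ and $\dot\beta_i=\sqrt n\,g_i\alpha_i$. By
uniqueness, this is the solution. Finally,
$(\Phi v)_0-(\Phi v)_j=(\Psi a)_j$ for $j\ge1$, so $\pi_j=p_j$. Hence $g_0=0$
and $g_i=(\Psi p)_i$ for $i\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

The matrix $\Psi$ is symmetric with entries in $\{0,2\}$. Rows $1,\dots,N$ of
$\Phi$ are orthogonal and sum to zero, so $\Psi1_N=K1_N$ and
$\Psi^2=K(I_N+1_N1_N^T)$. In particular, $\Psi$ is invertible. Put
$p_*=\max_jp_j\le1$. Since $0\le(\Psi p)_i\le Kp_*$, the solution exists and
is positive for all $t\ge0$. This bound and $0\le(\Psi a)_j\le2r$ give,
respectively,
\begin{equation}\label{eq:bounds}
  0\le\dot r\le Kp_*r,\qquad p_*\ge e^{-2r}/K .
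\end{equation}

\paragraph{Monotonicity.} Let $z=\Psi(u-\hat a)$.
Differentiating~\eqref{eq:V} gives
$-\dot V=\langle u-\hat a,\Psi p\rangle=\langle z,p\rangle$. The entries of
$z$ sum to zero, so we may subtract the same number from every $p_j$. We
subtract $p_je^{-rz_j}=e^{-rK/N}/D$, which does not depend on $j$:
\begin{equation}\label{eq:key}
  -\dot V=\sum_jp_j\,z_j\,\bigl(1-e^{-rz_j}\bigr).
\end{equation}
Every term with $z_j\ne0$ is positive. Thus $\dot V\le0$, with equality only
when $z=0$, that is, when $\hat a=u$.

\paragraph{Convergence.} Suppose that $V$ decreases to a positive limit. Then
$\hat a$ stays bounded away from $u$, so $z$ stays bounded away from $0$. As
the entries of $z$ sum to zero, there is a $\delta>0$ with
$\max_jz_j\ge\delta$ at all times. The largest $z_j$ goes with the largest
$p_j$. Keeping only that term of~\eqref{eq:key}, and using $r\ge r(0)$, we get
\[
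  -\dot V\ge\kappa\,p_*,\qquad \kappa=\delta\bigl(1-e^{-r(0)\delta}\bigr)>0 .
\]
Hence $\int_0^\infty p_*\,dt\le V(0)/\kappa<\infty$. By the first bound
in~\eqref{eq:bounds}, $r$ is bounded. By the second, $p_*$ is then bounded
away from zero, which contradicts its integrability. Therefore $V\to0$, and
$\hat a\to u$ by Pinsker's inequality. \qed

\section{Related Work}

\paragraph{Neural Collapse.} The closest work is~\cite{gkt}. The Hadamard
initialization, the statements of Theorems~\ref{thm:reduction}
and~\ref{thm:main}, the choice of $V$ and the use of margins to compute
$\dot V$ all come from that paper. We know of no other proof of its main
theorem. The sequel~\cite{depth} shows that $V$ can fail to be monotone in
deeper models. Min, Zhu and Vidal~\cite{min} obtain NC under gradient flow in
a different setting, that of shallow ReLU networks on orthogonally separable
data. Du, He and Su~\cite{du} use permutation groups to describe minimizers of
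a layer-peeled model, whereas Theorem~\ref{thm:general} concerns trajectories.

\paragraph{Implicit Bias.} Equation~\eqref{eq:ode} is an entropic mirror flow,
as noted in~\cite{gkt}. Limiting directions of related flows have been
identified through margin problems, by Yun, Krishnan and Mobahi~\cite{yun} for
linear networks and by Pesme, Dragomir and Flammarion~\cite{pesme} for mirror
flows. Those results treat general separable data and take correspondingly
more work. The non-integrability of the loss is a familiar fact there;
in~\cite{pesme} it justifies a time change. We use the same fact for $p_*$ and
set it directly against the finite total decrease of $V$.

\paragraph{Exact Dynamics and Lyapunov Functions.} Spectral initialization
goes back to Saxe, McClelland and Ganguli~\cite{saxe}. Our proof of
Theorem~\ref{thm:reduction} is a condensed, entrywise form of the argument
in~\cite{gkt}. Relative entropy is a classical Lyapunov function for
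replicator equations~\cite{hofbauer}. The sign of $\dot V$ is an instance of
Chebyshev's sum inequality~\cite{hlp}, for which summing over pairs and
subtracting a constant are both standard proofs. The second is useful here
because it displays $p_*$ as a factor of one term, and $p_*$ also controls the
growth of the norm.

\section{Conclusion}

Centering the margins reduces the convergence theorem of~\cite{gkt} to the
identity~\eqref{eq:key} and the two bounds~\eqref{eq:bounds}. The role of the
Hadamard structure can be played by any transitive symmetry of the classes.
The argument does not address initializations without such symmetry, for which
the columns of the softmax can have different denominators.

\begin{thebibliography}{99}

\bibitem{papyan}
V.~Papyan, X.~Y. Han and D.~L. Donoho.
Prevalence of neural collapse during the terminal phase of deep learning
training. \emph{PNAS} 117(40):24652--24663, 2020.

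\bibitem{mixon}
D.~G. Mixon, H.~Parshall and J.~Pi.
Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

\bibitem{fang}
C.~Fang, H.~He, Q.~Long and W.~J. Su.
Exploring deep neural networks via layer-peeled model: Minority collapse in
imbalanced training. \emph{PNAS} 118(43), 2021.

\bibitem{lyu}
K.~Lyu and J.~Li.
Gradient descent maximizes the margin of homogeneous neural networks.
\emph{ICLR}, 2020.

\bibitem{ji}
W.~Ji, Y.~Lu, Y.~Zhang, Z.~Deng and W.~J. Su.
An unconstrained layer-peeled perspective on neural collapse.
\emph{ICLR}, 2022.

\bibitem{gkt}
C.~Garrod, J.~P. Keating and C.~Thrampoulidis.
Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy
dynamics. arXiv:2512.04006, December 2025.

\bibitem{pesme}
S.~Pesme, R.-A. Dragomir and N.~Flammarion.
Implicit bias of mirror flow on separable data. \emph{NeurIPS}, 2024.
arXiv:2406.12763.

\bibitem{depth}
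C.~Garrod, J.~P. Keating and C.~Thrampoulidis.
The implicit bias of depth: From neural collapse to softmax codes.
arXiv:2605.23087, 2026.

\bibitem{min}
H.~Min, Z.~Zhu and R.~Vidal.
Neural collapse under gradient flow on shallow ReLU networks for orthogonally
separable data. arXiv:2510.21078, 2025.

\bibitem{du}
Z.~Du, H.~He and W.~Su.
Uncovering symmetry transfer in large language models via layer-peeled
optimization. arXiv:2605.12756, 2026.

\bibitem{yun}
C.~Yun, S.~Krishnan and H.~Mobahi.
A unifying view on implicit bias in training linear neural networks.
\emph{ICLR}, 2021. arXiv:2010.02501.

\bibitem{saxe}
A.~M. Saxe, J.~L. McClelland and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural
networks. \emph{ICLR}, 2014.

\bibitem{hofbauer}
J.~Hofbauer and K.~Sigmund.
\emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

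\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Dots now denote derivatives with respect to $2\sqrt n\,t$, and
$\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\paragraph{The conditions are preserved.} Let $\mathcal A$ be the space of
symmetric matrices that commute with $\Gamma$. By transitivity, any
$A\in\mathcal A$ has constant diagonal, and its columns are rearrangements of
one another. So $P=P(A)$ is a scalar multiple of the entrywise exponential of
$A$, and $G=I_K-P$ lies in $\mathcal A$. The matrix $G$ has entries in
$[-1,1]$, satisfies $G1_K=0$, and is positive semidefinite by diagonal
dominance.

Since $GA+AG\in\mathcal A$ and $G$ is bounded, the system
\[
  \dot A=\tfrac12(GA+AG),\quad A(0)=n^{-1/2}W(0)W(0)^T,\qquad
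  \dot M=\tfrac12GM,\quad M(0)=I_K
\]
has a global solution with $A\in\mathcal A$. The fundamental matrix $M$ is
invertible, $M^T1_K=1_K$, and $A=MA(0)M^T$. Thus $A$ stays positive
semidefinite with kernel $\R1_K$.

Put $W=MW(0)$ and $H=n^{-1/2}W^TY$. Then $A=n^{-1/2}WW^T$ and $WH=AY$, so
$Y-P(WH)=GY$. In the original time,
\[
  \frac{dW}{dt}=\sqrt n\,GW=GYH^T,\qquad \frac{dH}{dt}=W^TGY .
\]
This pair is therefore the solution of~\eqref{eq:flow}.

\paragraph{The identity.} We have $r=\tr A$ and
$V=\log(r/N)-\frac1N\log\det(A|_{1_K^\perp})$. Let
\[
  z=A/r-S/N,\qquad\text{so that}\qquad \|z\|_F=\|\hat a-u\|_2 .
\]
Both $A/r$ and $S/N$ have diagonal entries $1/K$ and zero row sums. Hence $z$
has zero diagonal and its entries sum to zero. Now $\dot r=\langle G,A\rangle$,
and by Jacobi's formula the log-determinant has derivative
$\tr(G|_{1_K^\perp})=\langle G,S\rangle$. It follows that
\[
  -\dot V=-\langle G,z\rangle=\sum_{i\ne j}P_{ij}z_{ij}
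  =\sum_{i\ne j}P_{ij}\,z_{ij}\,\bigl(1-e^{-rz_{ij}}\bigr).
\]
The last step holds because $rz_{ij}=A_{ij}+r/(KN)$ for $i\ne j$, which makes
$P_{ij}e^{-rz_{ij}}$ the same for all such pairs. This is~\eqref{eq:key}, and
it shows that $\dot V\le0$, with equality only when $\hat a=u$.

\paragraph{The bounds.} Put $p_*=\max_{i\ne j}P_{ij}$. Since $G$ and $A$ are
positive semidefinite,
\[
  0\le\dot r\le r\tr G=r\sum_{i\ne j}P_{ij}\le K^2p_*r .
\]
Also $|A_{ij}|\le r$, so $p_*\ge e^{-2r}/K$. These are the
bounds~\eqref{eq:bounds}, with $K^2$ in place of $K$ in the first. The
convergence paragraph of Section~\ref{sec:main-proof} now applies, with the
pairs $i\ne j$ as indices. It gives $V\to0$ and $\hat a\to u$. Hence $z\to0$,
which is the claim $WW^T/\tr(WW^T)\to S/N$. \qed

\end{document}
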